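\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{rrule}[theorem]{Reduction Rule}

\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{OPT}^*}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\poly}{\operatorname{poly}}

\title{An asymptotic approximation scheme for\\
dynamic vector bin packing with few flavors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider offline dynamic vector bin packing (DVBP) parameterized by
the number~$\phi$ of flavors, that is, of distinct demand vectors.
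For every $\eps>0$, we pack any instance~$I$ into at most
$(1+\eps)\OPT+1$ bins in $f(\phi,\eps)\cdot\poly(|I|)$ time.
Capacities are respected exactly, and the dimension, the time horizon,
and the number of simultaneous requests are arbitrary.
Unless $\mathrm P=\mathrm{NP}$, the additional bin cannot be avoided
and the error cannot be lowered to $\OPT^{1-\gamma}$ for any $\gamma>0$,
even for one dimension and four flavors.
For arbitrarily many flavors in $d$ dimensions, our method gives
$(1+\eps)\OPT$ bins in $f(d,\eps)\cdot\poly(|I|)$ time,
provided that capacities may be exceeded by a factor of $1+\eps$.
\end{abstract}

\section{Introduction}

In dynamic bin packing, which goes back to Coffman, Garey, and
Johnson~\cite{CGJ83}, items occupy their bins only temporarily.
Van Bevern, Melnikov, Smirnov, and Tsidulko~\cite{BMST22} studied
the following offline version with several resources.

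\begin{problem}[Dynamic vector bin packing (DVBP)]\mbox{}\\
\emph{Input:} A capacity $b\in\N^d$ and $n$ \emph{requests}.
Each request~$x$ has a \emph{demand} $a(x)\in\N^d$ and is \emph{active}
at the integer \emph{instants} of its \emph{lifetime} $[s(x),e(x))$.\\
\emph{Find:} An assignment of the requests to as few bins as possible
such that, in each bin and at each instant, the demands of the active
requests sum to at most~$b$ in every component.
\end{problem}

\begin{definition}[flavor, type, height~\cite{BMST22}]
The \emph{flavor} of a request is its demand.
Its \emph{type} consists of its flavor and its lifetime.
The largest number of simultaneously active requests is the
\emph{height} of the instance.
We write $\phi$ for the number of flavors and $\OPT$ for the optimal
number of bins.
\end{definition}

\begin{example}
A cloud provider sells virtual machines from a short catalog and runs
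them on identical servers without migration.
Given a trace of past orders, $\OPT$ is the number of servers that would
have sufficed in hindsight, and is thus the benchmark for online
placement rules.
The catalog bounds~$\phi$, whereas the height and the number of types
grow with the data center.
\end{example}

If all requests have the same lifetime, then a constant number of flavors
makes the problem polynomial-time solvable by dynamic programming;
see Goemans and Rothvoss~\cite{GR20} for multiplicities encoded in binary.
The tractability of few item sizes also underlies the approximation scheme
of Fernandez de la Vega and Lueker~\cite{FL81} for bin packing.

Much less is known for arbitrary lifetimes.
For $d=1$, DVBP is Round-UFP with uniform capacities.
Kar, Khan, and Wiese~\cite{KKW22} gave an asymptotic
$(2+\eps)$-approximation for it and excluded an asymptotic approximation
scheme unless $\mathrm P=\mathrm{NP}$.
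Ray~\cite{Ray21} excluded one for $d=2$ and equal lifetimes.
Both reductions use an unbounded number of flavors.
Approximation schemes are known for the peak load on a constant number of
machines~\cite{ARSW02,Hwa26}, and for the total busy time with unit demands
and constant capacity~\cite{Che26}.
We are not aware of one for the number of bins with a constant number of
flavors, even for $d=1$.

Van Bevern et al.~\cite{BMST22} solved DVBP in time exponential in the
height and conditionally excluded kernels of size polynomial in the
height and~$\phi$.
They also gave a $(1+\eps)$-approximate data reduction rule.
It carries no guarantee on its effect, and their reduced instances
remained too large for exact algorithms.
This raises the question whether having few flavors is enough to reduce
every instance to one that can be solved.

\paragraph{Our results and outline.}
We show that it is, at the price of a factor $1+\eps$ and one bin.
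Our main result, Theorem~\ref{thm:main}, computes a packing into
$(1+\eps)\OPT+1$ bins in $f(\phi,\eps)\cdot\poly(|I|)$ time.
It reduces the input to instances whose height is bounded in terms of
$\phi$ and~$\eps$ alone.

Section~\ref{sec:prel} collects notation and facts about intervals.
Section~\ref{sec:hard} shows that, unless $\mathrm P=\mathrm{NP}$,
the additional bin is necessary and the error cannot be $\OPT^{1-\gamma}$,
already for $d=1$ and $\phi=4$.
Section~\ref{sec:dr} develops the data reduction.
Section~\ref{sec:apx} derives the main result.
It also obtains $(1+\eps)\OPT$ bins for fixed~$d$ and arbitrarily many
flavors when the capacity is augmented to $(1+\eps)b$.

The main difficulty is rounding time.
Linear grouping~\cite{FL81} packs a rounded item into the place of a larger
original item, but among the lifetimes $[i,i+k)$, none contains another.
Enlarging them slightly can create a conflict in every bin of an optimal
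packing.
We resolve a conflict by exchanging the later request for one of the same
flavor that starts a little later.
The substitute may end later and cause new conflicts, so the delays grow.
We show that discarding a small part of the instance stops all these
cascades after a bounded number of steps, however long the time horizon
is (Lemma~\ref{lem:stretch}).

\section{Preliminaries}\label{sec:prel}

We assume that lifetimes are nonempty, that $b$ is positive, and that
$0\ne a(x)\le b$ for all requests.
Rational demands and capacities are allowed.
After replacing times by their ranks, all times lie in $\{1,\dots,2n\}$.
In expressions like $t\in x$, a request stands for its lifetime.
A quantity is \emph{bounded in terms of} some parameters if a computable
function of them bounds it, and $f$ always denotes some computable
function.

\begin{proposition}[{\cite[Theorem~3.1]{BMST22}}]\label{prop:dp}
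An instance~$I$ of height~$h$ can be solved optimally in
$h^{O(h)}\cdot\poly(|I|)$ time.
\end{proposition}

\subsection{Weighted instances and fractional packings}

\begin{definition}
A \emph{weighted instance}~$X$ is a finite list of \emph{members}~$x$,
each with a flavor, a lifetime, and a rational \emph{weight} $\omega(x)>0$.
Here, flavors are labels, and each label carries a nonzero demand of at
most~$b$.
Ordinary instances have unit weights.

The \emph{load} $X(t)$ is the total weight of the members active at~$t$,
and the \emph{height} is $\hgt(X):=\max_tX(t)$.
The \emph{width} is the largest number of simultaneously active types.
We call $X$ \emph{$B$-bounded} if every multiset of its flavors with
total demand at most~$b$ has at most $B$ elements.

We write $X+Y$ for the concatenation of two lists and $cX$ for $X$ with
all weights multiplied by~$c$.
The ordinary instance $\lceil X\rceil$ has $\lceil\omega\rceil$ requests
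of each type whose total weight in~$X$ is~$\omega$.
\end{definition}

We use load and height for arbitrary weighted families of intervals as well.

\begin{definition}
A \emph{pattern} is a multiset of members that fits into one bin,
where each element takes up the full demand of its flavor.
A \emph{fractional packing} gives nonnegative weights to patterns so that
each member~$x$ occurs with total weight $\omega(x)$, counting
multiplicities.
The least total weight of the patterns in a fractional packing is $\LP(X)$.
\end{definition}

Splitting a member into several of the same type and the same total weight
does not change $\LP$, and neither does the reverse operation.
We do both freely.

\begin{definition}
A \emph{cutting} of~$X$ replaces each member~$x$ by any number of members
of the same flavor, each of weight at most $\omega(x)$, whose lifetimes are
pairwise disjoint subsets of~$x$.

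A weighted instance~$S$ is a \emph{container instance} for~$X$ if each
member~$x$ of~$X$ is assigned to a member $\sigma\supseteq x$ of~$S$ of the
same flavor, so that the members assigned to any~$\sigma$ have height at
most $\omega(\sigma)$.
\end{definition}

Enlarging lifetimes in~$S$ and merging members of equal type preserve
the latter property.

\begin{lemma}\label{lem:basic}
Let $X$ and $Y$ be weighted instances.
\begin{enumerate}[(i)]
\item $\LP(X+Y)\le\LP(X)+\LP(Y)$ and $\LP(cX)=c\,\LP(X)$.
\item If $Y$ is a cutting of $X$, then $\LP(Y)\le\LP(X)$.
\item If every multiset of $q$ flavors of~$X$ fits into a bin, then
$\LP(X)\le\hgt(X)/q$. In particular, $\LP(X)\le\hgt(X)$.
\item If $X$ is $B$-bounded, then $\hgt(X)\le B\,\LP(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (i) and (iv) are immediate.
For (ii), replace each element of each pattern by its pieces and delete
any surplus.
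For (iii), scale the weights to integers and regard them as multiplicities.
Coloring the resulting interval graph gives $\hgt(X)$ classes of pairwise
disjoint intervals.
Each class, with every element repeated $q$ times, is a pattern.
Give it weight~$1/q$.
\end{proof}

\subsection{Families of intervals}

\begin{proposition}[{Antoniadis et al.~\cite[Theorem~5]{AHL11}}]\label{prop:bal}
For each integer $q\ge1$, an unweighted family~$X$ of intervals can be
partitioned in polynomial time into $q$ classes, each of load at most
$\lceil X(t)/q\rceil$ at every instant~$t$.
\end{proposition}

The next two lemmas are standard.

\begin{lemma}\label{lem:peel}
For each integer $q\ge1$, an unweighted family~$X$ of intervals has a
subfamily of height at most~$2q$ whose removal leaves load at most
$\max\{0,X(t)-q\}$ at every instant~$t$.
\end{lemma}

\begin{proof}
An inclusion-minimal subfamily with the same union has height at most two.
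Remove such a subfamily $q$ times.
\end{proof}

\begin{lemma}\label{lem:round}
Consider a family of intervals of total weight at most~$h$, and let
$1/\eta\in\N$.
In polynomial time, one can round up all end times to at most $1/\eta$ of
the existing end times so that the added parts have height at most~$\eta h$.
Symmetrically, one can round down the start times.
\end{lemma}

\begin{proof}
Scan the end times in increasing order.
Select one whenever the weight that has ended since the previous selection
exceeds~$\eta h$, which happens fewer than $1/\eta$ times.
Also select the last one.
Round each end time up to the nearest selected value.
The intervals whose added parts contain a given instant all ended in the
same gap between selected values, or all before the first.
They therefore weigh at most~$\eta h$.
\end{proof}

The last lemma is a shifting argument in the style of Baker~\cite{Bak94}.
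It is an instance of fractional treedepth-fragility, as studied by
Dvo\v r\'ak and Sereni~\cite{DS20}; we include a direct proof.

\begin{lemma}\label{lem:paths}
Let $X$ be an unweighted family of intervals of height at most~$p$, and let
$m\ge2$ be an integer.
One can delete a random subfamily, containing each interval with
probability at most $2p/m$, so that every path in the intersection graph of
the remaining intervals has fewer than $m^p$ vertices.
\end{lemma}

\begin{proof}
We use induction on~$p$; the case $p=0$ is trivial.
Put $q_0:=-\infty$.
For $i=1,2,\dots$, take the first instant after $q_{i-1}$ that is covered
by~$X$, as long as there is one.
Among the intervals containing it, let $c_i$ be one that ends last, and
let $q_i$ be the last instant of~$c_i$.
No interval contains both $q_i$ and $q_{i+2}$, since it would have been
preferred to $c_{i+1}$.

The $c_i$ cover the union of~$X$.
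So the other intervals have height at most $p-1$, and we apply the
induction hypothesis to them.
In addition, choose a residue~$\alpha$ modulo~$m$ uniformly at random and
delete all intervals containing some $q_i$ with $i\equiv\alpha\pmod m$.
This adds at most $2/m$ to each deletion probability.

The union of a remaining path is an interval that avoids these instants.
Hence the path uses at most $m-1$ of the~$c_i$.
Removing them leaves at most $m$ subpaths, so the path has at most
$m-1+m(m^{p-1}-1)<m^p$ vertices.
\end{proof}

\section{Hardness results}\label{sec:hard}

We first determine which guarantees can be hoped for with few flavors.

\begin{theorem}\label{thm:hard}
Consider DVBP with $d=1$ and at most four flavors.
\begin{enumerate}[(i)]
\item Deciding whether $\OPT\le2$ is NP-hard.
\item Unless $\mathrm P=\mathrm{NP}$, there is no $\gamma>0$ for which a
polynomial-time algorithm always uses at most $\OPT+\OPT^{1-\gamma}$ bins.
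\end{enumerate}
\end{theorem}

\begin{proof}
We reduce from monotone not-all-equal 3-SAT, which is NP-hard~\cite{Lov73}.
Each clause consists of three distinct variables and must receive both
truth values.
Call each occurrence of a variable a \emph{token}, and let $R\ge3$ be the
number of tokens.

The capacity is $b:=4R+1$.
\emph{Small} requests have demand~$2$.
For $i\in\{0,1,2\}$, an \emph{$i$-pillar} has demand $2R+1+2i$ and is
active at one instant only.
It leaves room for exactly $R-i$ small requests.

A \emph{test} is a triple $(A,i,j)$, where $A$ is a set of $i+j$ tokens.
List an \emph{equality test} $(A,0,2)$ for each pair~$A$ of tokens of the
same variable, and then a \emph{clause test} $(A,1,2)$ for the three tokens
of each clause.
Before each of these tests, insert a \emph{unit test} $(\{z\},0,1)$ for
every token~$z$.
Let $(A_\ell,i_\ell,j_\ell)$ for $1\le\ell\le L$ be the resulting list, and
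put $T:=2L+1$.
Create the following requests on the instants $1,\dots,T$.
\begin{itemize}
\item Each odd instant has two $0$-pillars.
Instant~$2\ell$ has an $i_\ell$-pillar and a $j_\ell$-pillar.
\item There are $R$ small \emph{padding} requests that are always active.
\item For each token~$z$, remove from $\{1,\dots,T\}$ all instants~$2\ell$
with $z\in A_\ell$.
Each maximal remaining interval is the lifetime of one small request of~$z$.
\end{itemize}
The total demand is exactly $2b$ at every instant.
Let $I_N$ consist of $N$ copies of every request.

Suppose that the formula has a solution.
Put the requests of true tokens into one bin and those of false tokens
into another.
Distribute the padding so that both bins hold $R$ small requests at odd
instants.
Each set $A_\ell$ has $i_\ell$ tokens of one truth value and $j_\ell$ of
the other, so the pillars fit.
Thus $\OPT(I_N)=2N$.

Conversely, suppose that some bin in a packing of~$I_N$ is completely full
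at all $T$ instants.
Since $b$ is odd and two pillars exceed~$b$, it always holds exactly one
pillar.
So it holds $R$ small requests at odd instants, and $R-i_\ell$ or
$R-j_\ell$ of them at instant~$2\ell$.
Define the \emph{value} of a token at an odd instant as the number of
copies of its active request in this bin.
From instant $2\ell-1$ to instant $2\ell+1$, the values outside~$A_\ell$
do not change.
The values in~$A_\ell$ keep their sum, which equals $i_\ell$ or~$j_\ell$.

Thus, a unit test preserves its value and forces it into $\{0,1\}$.
An equality test is preceded and followed by unit tests of all tokens,
so its two values are equal and are preserved.
The values before the first clause test therefore describe a truth
assignment.
Clause tests involve pairwise disjoint sets of tokens, so each of them sees
these values.
Hence every clause has one or two true variables.

If the formula has no solution, then every bin therefore leaves at least
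one unit of capacity unused at some instant.
A packing into $2N+k$ bins leaves $kbT$ units unused in total.
It follows that $k\ge2N/(bT)$.
Taking $N=1$ proves~(i).
For $N:=(bT)^{\lceil1/\gamma\rceil}$, we have $(2N)^{1-\gamma}<2N/(bT)$,
which proves~(ii).
\end{proof}

\section{Data reduction to bounded height}\label{sec:dr}

This section treats instances in which a bin holds few requests at a time.
Section~\ref{sec:apx} removes this restriction.

\begin{theorem}\label{thm:many}
Let $X$ be a $B$-bounded weighted instance with $\phi$ flavors, and let
$1/\eps\in\N$.
In $f(\phi,B,\eps)\cdot\poly(|X|)$ time, one can compute a container
instance~$S$ for~$X$ and a packing of $\lceil S\rceil$ into at most
$(1+\eps)\LP(X)+C$ bins, where $C$ is a computable function of $\phi$, $B$,
and~$\eps$.
\end{theorem}

The proof has three steps.
We organize the instance into groups, few of which are present at any
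instant.
We then round the lifetimes in each group, which bounds the width.
Finally, we scale down the weights, which bounds the height.

\subsection{Forming groups}

\begin{definition}
A weighted instance is \emph{$(w,h)$-grouped} if it is partitioned into
\emph{groups}, each of a single flavor and of total weight at most~$h$,
such that every instant lies in the hulls of at most $w$ groups.
The \emph{hull} of a group is the smallest interval containing its members.
\end{definition}

The following construction adapts the boxing technique of Buchsbaum et
al.~\cite{BKK04}.
From them we take the recursion on selected instants and the idea of
setting aside the intervals that start first or end last.
Their analysis bounds the load of the boxes.
We need the stronger property that the boxes can take the place of the
original requests in a packing.

\begin{lemma}\label{lem:box}
Let $X$ be a weighted instance with one flavor and height at most~$h$,
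and let $0<\delta\le1/25$.
In polynomial time, one can compute a $(3/\delta^2,h)$-grouped container
instance~$Y$ for~$X$ such that $Y=Y'+Z$, where $Y'$ is a cutting of~$X$
and $\hgt(Z)\le25\delta h$.
\end{lemma}

\begin{proof}
Put $H:=\delta^2h$ and $G:=\delta h$.
Each member of weight more than~$H$ is copied to~$Y$ as a group of its own.
At most $1/\delta^2$ of these are active at any instant.
We now deal with the other members.

\emph{The tree.}
We build a binary tree from the top down.
Each node~$v$ has an interval~$J_v$ of instants and a \emph{pivot}
$p_v\in J_v$, which is chosen below.
The interval of the root contains all instants.
The children of~$v$ receive the parts of~$J_v$ before and after~$p_v$,
if these are nonempty.
A member is \emph{owned} by the highest node~$v$ whose pivot it contains,
and is then a subset of~$J_v$.

Sort the members owned by~$v$ by increasing start time, and take a shortest
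prefix of weight at least~$H$, or all of them if they weigh less.
Do the same for decreasing end times.
Call the members of these two prefixes \emph{thin}.
They weigh at most~$4H$.
The other members owned by~$v$ are copied to~$Y$ as one group~$K_v$.
They all contain~$p_v$, so $K_v$ weighs at most~$h$.

If an instant $t\le p_v$ lies in the hull of~$K_v$, then the whole first
prefix is active at~$t$ and weighs at least~$H$.
For $t\ge p_v$, the same holds for the second prefix.
Hence each instant lies in the hulls of at most $h/H=1/\delta^2$
groups~$K_v$.

\emph{The pivots.}
A thin member owned by a proper ancestor of~$v$ is \emph{pending} at~$v$
if it contains some but not all instants of~$J_v$.
Since it contains a pivot outside~$J_v$, it meets~$J_v$ in a prefix or a
suffix.
So there is exactly one~$t$ with $t,t+1\in J_v$ such that it contains
exactly one of $t$ and $t+1$.
Choose $p_v$ as a weighted median of these instants~$t$, or arbitrarily if
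nothing is pending.
Each child then inherits at most half of the pending weight, and the thin
members of~$v$ add at most~$4H$.
By induction, the pending weight at every node is at most~$8H$.

\emph{The boxes.}
Let $\Lambda(v)$ be the set of thin members that are owned by proper
ancestors of~$v$ and contain~$J_v$, and let $\lambda(v)\le h$ be its weight.
These sets grow along each path from the root.
Mark the root.
Going down, mark~$v$ if $\lambda(v)\ge\lambda(u)+G$, where $u$ is the
nearest marked proper ancestor of~$v$.
For each marked~$u$, add to~$Y$ a \emph{box} with lifetime~$J_u$ and weight
$G+12H\le h$, as a group of its own.
Each instant lies in at most $1/\delta+1\le1/\delta^2$ boxes.
Thus $Y$ is $(3/\delta^2,h)$-grouped.

Copied members are their own containers.
The \emph{layer} of a marked node~$u$ consists of~$u$ and the unmarked
nodes whose nearest marked ancestor is~$u$.
Assign the thin members owned by this layer to the box of~$u$.
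To bound their load at $t\in J_u$, let $v$ be the deepest node of the layer
with $t\in J_v$.
An assigned member active at~$t$ is owned by~$v$, is pending at~$v$, or
lies in $\Lambda(v)\setminus\Lambda(u)$.
Their load is therefore at most $4H+8H+G$, as required.

\emph{The cutting.}
Let $v$ be a marked node with nearest marked proper ancestor~$u$.
Cut a piece~$J_v$ out of every member of $\Lambda(v)\setminus\Lambda(u)$.
These pieces weigh at least~$G$ in total; lower their weights to a total of
exactly~$G$.
A member used for~$v$ is not used for any proper descendant of~$v$, because
the sets~$\Lambda$ grow.
So the pieces of each member are pairwise disjoint.
Together with the copied members, they form a cutting~$Y'$ of~$X$.
The rest~$Z$ of~$Y$ consists of the root box and of weight~$12H$ of every
other box.
Hence $\hgt(Z)\le G+12H(1/\delta+1)\le25\delta h$.
\end{proof}

\subsection{Rounding lifetimes}

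\begin{definition}
An \emph{$\eta$-stretching} of a $(w,h)$-grouped instance enlarges each
member~$x$ to a lifetime $x^+=[s^+(x),e^+(x))$ within the hull of its
group, so that, for each group and each instant~$t$, the members with
$t\in x^+\setminus x$ weigh at most~$\eta h$.
\end{definition}

\begin{rrule}\label{rr}
Let $X$ have $\phi$ flavors and height at most~$h$, and let $\delta\le1/25$
and~$\eta$ be reciprocals of integers.
Apply Lemma~\ref{lem:box} to each flavor, and let $Y$ be the sum of the
results.
In each group of~$Y$, round the start and end times by
Lemma~\ref{lem:round} with parameter~$\eta/2$.
Output the resulting instance~$S$.
\end{rrule}

Here $Y$ is $(w,h)$-grouped for $w:=3\phi/\delta^2$.
The output~$S$ is an $\eta$-stretching of~$Y$ and a container instance
for~$X$.
Each group has at most $4/\eta^2$ types, so $S$ has width at most
$4w/\eta^2$.
The next lemma bounds the cost of this rounding and is the core of our
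argument.

\begin{lemma}\label{lem:stretch}
For all positive integers $B,w$ and rational $\eps\in(0,1]$, one can compute
an~$\eta$ with $1/\eta\in\N$ such that the following holds.
If $Y$ is $B$-bounded and $(w,h)$-grouped, and $Y^+$ is an
$\eta$-stretching of~$Y$, then
\[\LP(Y^+)\le\LP(Y)+\eps h.\]
\end{lemma}

\begin{proof}
Put
\[
m:=\Bigl\lceil\frac{12Bw}{\eps}\Bigr\rceil,\qquad
r:=m^{2B},\qquad
\theta:=\Bigl\lceil\frac{14Bw^2r}{\eps}\Bigr\rceil^{-1},\qquad
\eta_j:=\theta^{r+1-j}\quad(0\le j\le r),
\]
and $\eta:=\eta_0$.
Note that $\eta_0+\dots+\eta_j\le2\eta_j$.

For each $j\in\{1,\dots,r\}$, apply Lemma~\ref{lem:round} with
parameter~$\eta_j$ to the end times of each group of~$Y^+$.
This gives values $e_j(x)\ge e^+(x)$, with at most $1/\eta_j$ distinct
values per group.
Call $[e(x),e_j(x))$ the \emph{$j$-tail} of~$x$, and call the longest of
these $r$ intervals the \emph{tail} of~$x$.
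Tails stay within the hull of their group.
When weighted like their members,
\begin{equation}\label{eq:tails}
\text{the $j$-tails have height at most }w(\eta_0+\eta_j)h\le2w\eta_jh.
\end{equation}
Consequently, the tails have height at most $4w\theta h$.

Fix an optimal fractional packing of~$Y$.
We treat all elements of all its patterns as distinct objects, each
carrying the weight of its pattern.
Their stretched versions make up~$Y^+$.
We will discard some elements and pack the stretched versions of the others
into modified patterns.

\emph{Step 1: Elements inside tails.}
Discard each element whose lifetime is contained in the tail of another
element of the same pattern.
At an instant~$t$, at most $B$ discarded elements of a pattern are active,
and none is unless $t$ lies in the tail of an element of that pattern.
So the discarded elements have height at most $4Bw\theta h$.
Their stretched versions have height at most
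\begin{equation}\label{eq:loss1}
4Bw\theta h+w\eta_0h\le5Bw\theta h.
\end{equation}

\emph{Step 2: Generations.}
Fix a pattern.
For each remaining element~$x$, let $\hat x$ be the union of its lifetime
and its tail.
The intervals~$\hat x$ have height at most~$2B$.
Indeed, at most $B$ lifetimes contain a given instant~$t$.
If $t$ lies in the tails of two remaining elements, then their lifetimes
intersect, for otherwise the later one was discarded in Step~1.
Pairwise intersecting intervals share an instant, so at most $B$ of these
tails contain~$t$.

Apply Lemma~\ref{lem:paths} to the intervals~$\hat x$ and discard the
deleted elements.
Formally, we replace the pattern by its finitely many outcomes and divide
its weight according to their probabilities.
Each element is discarded with probability at most $4B/m$, and
$\hgt(Y^+)\le wh$.
Over all patterns, the stretched versions of the elements discarded in this
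step thus have height at most
\begin{equation}\label{eq:loss2}
4Bwh/m\le\eps h/3.
\end{equation}

For surviving elements $x,y$ of the same pattern, write $x\to y$ if $s(y)$
lies in the tail of~$x$.
Then $s(x)<s(y)$, and $\hat x$ intersects~$\hat y$.
Let the \emph{generation} $g(y)$ be the number of vertices on a longest
directed path ending in~$y$.
By Lemma~\ref{lem:paths}, we have $g(y)\le r$.
Moreover, $x\to y$ implies $g(x)<g(y)$.

\emph{Step 3: Slots.}
Replace each surviving element~$y$ by a \emph{slot} of the same flavor
with lifetime
\[
[s'(y),e_{g(y)}(y)),\qquad\text{where }
s'(y):=\max\bigl(\{s(y)\}\cup\{e_{g(x)}(x)\mid x\to y\}\bigr).
\]
Since $y$ survived Step~1, we have $s'(y)<e(y)$.

The slots of a pattern fit into one bin.
To see this, suppose that the slots of $x$ and~$y$ both contain~$t$.
If $e(x)\le s(y)$, then $e(x)\le s(y)\le t<e_{g(x)}(x)$.
This gives $x\to y$ and $s'(y)>t$, a contradiction.
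By symmetry, the original lifetimes of $x$ and~$y$ intersect.
So all elements whose slots contain~$t$ were originally active at a common
instant, and their demands sum to at most~$b$.
Hence the slots have a fractional packing of weight $\LP(Y)$.

We next bound how much was removed from the fronts of the slots.
If $g(y)=j$ and $s(y)\le t<s'(y)$, then $y$ is active at~$t$, and $t$ lies
in the $i$-tail of an element of the same pattern for some $i<j$.
A pattern has at most $B$ elements active at~$t$.
By~\eqref{eq:tails}, all such~$y$ together weigh at most
$2Bwh\sum_{i=1}^{j-1}\eta_i$.
Within one group, the elements of generation~$j$ with
$s^+(y)\le t<s'(y)$ therefore weigh at most
\begin{equation}\label{eq:delay}
\eta_0h+2Bwh\sum_{i=1}^{j-1}\eta_i\le4Bw\eta_{j-1}h=:\Delta_j.
\end{equation}

\emph{Step 4: Filling the slots.}
Partition the surviving elements of all patterns into \emph{classes}
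according to their group, their generation~$j$, and their value of~$e_j$.
Fix a class.
All its slots end at the same time, and none of its stretched elements
ends later.
By~\eqref{eq:delay}, for every~$t$, the weight of its stretched elements
starting by time~$t$ exceeds that of its slots starting by time~$t$ by at
most~$\Delta_j$.

Discard weight~$\Delta_j$ of the stretched elements that start first, or
the whole class if it weighs less.
Now there is no excess for any~$t$.
Match the remaining stretched elements to the slots in order of start
times, splitting weights where necessary.
Each is matched to a slot that contains it.
So the stretched elements that were never discarded form a cutting of the
slots.

A group has at most $1/\eta_j$ classes of generation~$j$.
In this step, it loses weight at most
$\sum_{j=1}^r\Delta_j/\eta_j=4Bwr\theta h$, all of it within its hull.
The stretched elements discarded in this step thus have height at most
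\begin{equation}\label{eq:loss3}
4Bw^2r\theta h.
\end{equation}

The sum of \eqref{eq:loss1}, \eqref{eq:loss2}, and~\eqref{eq:loss3} is at
most $9Bw^2r\theta h+\eps h/3\le\eps h$.
The claim now follows from Lemma~\ref{lem:basic}(i)--(iii).
\end{proof}

\subsection{Reducing multiplicities}

Once the width is bounded, fractional packings can be rounded with an error
that does not depend on the time horizon.

\begin{lemma}\label{lem:flow}
If $S$ is $B$-bounded and has width at most~$W$, then
$\OPT(\lceil S\rceil)\le\LP(S)+C$, where $C:=1+W(B(W+1)^B+1)$.
\end{lemma}

\begin{proof}
Build a network with one layer per instant.
The nodes in layer~$t$ are the multisets of types active at~$t$ that fit
into a bin.
There are at most $(W+1)^B$ of them.
Join nodes of consecutive layers if they agree on the multiplicities of all
types active at both instants.
Paths through all layers correspond to patterns, so an optimal fractional
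packing is a flow of value $\LP(S)$.

By flow integrality, there is an integral flow of value at most
$\lceil\LP(S)\rceil$ in which the throughput of each node is at least its
former throughput rounded down.
Decompose it into paths and open one bin for each.
Looking at any one layer in which a given type is active, we see that at
most $B(W+1)^B+1$ of its requests in $\lceil S\rceil$ remain unpacked.
The unpacked requests thus have height at most $C-1$ and fit into that many
bins.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Let $h:=\hgt(X)>0$ and $\eps':=\eps/(3B)$.
Lemma~\ref{lem:basic} gives $\LP(X)\le h$ and $3\eps'h\le\eps\LP(X)$.
Apply Reduction Rule~\ref{rr} with $\delta:=\eps'/(25\phi)$ and with
the~$\eta$ that Lemma~\ref{lem:stretch} provides for $B$,
$w=3\phi/\delta^2$, and~$\eps'$.
By Lemmas~\ref{lem:basic}, \ref{lem:box}, and~\ref{lem:stretch},
\[
\LP(S)\le\LP(Y)+\eps'h\le\LP(X)+2\eps'h\le2h.
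\]
In particular, $\hgt(S)\le2Bh$.

Let $W:=4w/\eta^2$, take $C$ from Lemma~\ref{lem:flow}, and put
$M:=\lceil\eps'h/C\rceil$.
The instance $I':=\lceil S/M\rceil$ has height at most $2BC/\eps'+W$, which
is bounded in terms of $\phi$, $B$, and~$\eps$.
Solve it by Proposition~\ref{prop:dp} and take $M$ copies of the packing.
They accommodate $\lceil S\rceil$.
By Lemma~\ref{lem:flow} applied to $S/M$, the number of bins is
\[
M\cdot\OPT(I')\le\LP(S)+MC\le\LP(X)+3\eps'h+C\le(1+\eps)\LP(X)+C.\qedhere
\]
\end{proof}

When few bins suffice, the constant~$C$ is too expensive.
In that case, we use a second guarantee of the same reduction rule.

\begin{lemma}\label{lem:few}
For each rational $\mu\in(0,1]$, one can compute an integer~$W$ with the
following property.
Given a weighted instance~$X$ with one flavor and height at most~$h$, one
can compute in $f(\mu)\cdot\poly(|X|)$ time a container instance~$S$
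for~$X$ such that, for every $g>0$,
\begin{enumerate}[(i)]
\item each partition $X=X_1+\dots+X_k$ yields a partition of
$\lceil S/g\rceil$ into $k$ parts, the $i$-th of which has load at most
$(X_i(t)+\mu h)/g+W$ at every instant~$t$, and
\item $\lceil S/g\rceil$ has height at most $2h/g+W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Reduction Rule~\ref{rr} with $\delta\le\mu/50$ and $\eta\le\mu/(2w)$,
and put $W:=4w/\eta^2$.
Write $Y=Y'+Z$ as in Lemma~\ref{lem:box}.
Give each piece of~$Y'$ to the part from which it was cut, and give~$Z$ to
the first part.
Then enlarge the lifetimes as in~$S$.
This yields $S=S_1+\dots+S_k$ with
\[S_i(t)\le X_i(t)+25\delta h+w\eta h\le X_i(t)+\mu h.\]
The instances $\lceil S_i/g\rceil$ together contain $\lceil S/g\rceil$,
and rounding up adds at most~$W$ to any load.
This proves~(i), and (ii) is the case $k=1$.
\end{proof}

\section{Approximation schemes}\label{sec:apx}

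To apply Section~\ref{sec:dr} to arbitrary instances, we combine small
requests into bundles.

\subsection{Few flavors}

\begin{theorem}\label{thm:main}
Given $\eps>0$ and a DVBP instance~$I$ with $\phi$ flavors, in any
dimension, one can compute a packing into at most $(1+\eps)\OPT(I)+1$ bins
in $f(\phi,\eps)\cdot\poly(|I|)$ time.
\end{theorem}

Let $a_1,\dots,a_\phi$ be the flavors, and let $m_j$ be the largest integer
with $m_ja_j\le b$.
For an integer $1\le g\le m_j$, a \emph{$g$-bundle} of flavor~$j$ is a
request with demand~$ga_j$.
By Proposition~\ref{prop:bal}, any $q$ such bundles with a common lifetime
can hold any family of requests of flavor~$j$ that lies within this
lifetime and has height at most~$qg$.
We call this distribution of requests \emph{unbundling}.
The theorem combines two algorithms.

\begin{lemma}\label{lem:large}
Let $1/\eps\in\N$.
In $f(\phi,\eps)\cdot\poly(|I|)$ time, one can pack~$I$ into at most
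$(1+5\eps)\OPT(I)+C$ bins, where $C$ is a computable function of $\phi$
and~$\eps$.
\end{lemma}

\begin{proof}
Put $g_j:=\max\{1,\lfloor\eps m_j/\phi\rfloor\}$.
Obtain~$X$ from~$I$ by turning each request of flavor~$j$ into a
$g_j$-bundle of weight~$1/g_j$.
Since $m_j/g_j\le2\phi/\eps$, the instance~$X$ is $(2\phi^2/\eps)$-bounded.
Apply Theorem~\ref{thm:many} and unbundle.
This packs~$I$ into at most $(1+\eps)\LP(X)+C$ bins.
It remains to show that $\LP(X)\le(1+2\eps)\OPT(I)$.

Consider a bin of an optimal packing and a flavor~$j$ with $g_j>1$.
Let $\ell(t)$ be the number of active requests of this flavor in this bin.
Remove some of them by Lemma~\ref{lem:peel} with $q=g_j$, and split the
rest into $g_j$ classes by Proposition~\ref{prop:bal}.
Keep one class, chosen uniformly at random, and turn its requests into
$g_j$-bundles.
At instant~$t$, they take the room of at most
\[g_j\bigl\lceil\max\{0,\ell(t)-g_j\}/g_j\bigr\rceil\le\ell(t)\]
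requests.
Doing this for all such flavors turns the bin into a random pattern.
A request that was not removed occurs in it with probability equal to its
weight in~$X$.
These members thus have a fractional packing of weight $\OPT(I)$.

The removed members of flavor~$j$ have height at most $2\,\OPT(I)$ in~$X$,
and $\phi/\eps$ of their bundles fit into a bin.
By Lemma~\ref{lem:basic}(iii), they cost at most $2\eps\OPT(I)/\phi$.
Summing over the flavors completes the proof.
\end{proof}

\begin{lemma}\label{lem:small}
Given~$I$ and an integer $k\ge1$, in $f(\phi,k)\cdot\poly(|I|)$ time one
can compute a packing that uses at most $\OPT(I)+1$ bins if $\OPT(I)\le k$.
\end{lemma}

\begin{proof}
If the requests of some flavor~$j$ have height more than $h_j:=km_j$, then
$\OPT(I)>k$ and we return any packing.
Otherwise, put $\mu:=1/(8\phi k^2)$, take~$W$ from Lemma~\ref{lem:few},
and let
\[g_j:=\Bigl\lfloor\frac{m_j}{8\phi k(W+1)}\Bigr\rfloor.\]
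If $g_j=0$, keep the requests of flavor~$j$.
They have height at most $8\phi k^2(W+1)$.
If $g_j\ge1$, compute their container instance~$S_j$ by
Lemma~\ref{lem:few} with the height bound~$h_j$.
Replace them by $\lceil S_j/g_j\rceil$, regarded as $g_j$-bundles.
These have height at most $2h_j/g_j+W\le32\phi k^2(W+1)+W$.
So the height of the new instance~$I'$ is bounded in terms of $\phi$
and~$k$.
We solve it by Proposition~\ref{prop:dp} and unbundle.

Assume that $\OPT(I)\le k$.
We show that $\OPT(I')\le\OPT(I)+1$.
Start from an optimal packing of~$I$ and distribute the bundles over its
bins by Lemma~\ref{lem:few}(i).
A bin that held $\ell(t)$ requests of a bundled flavor~$j$ now holds at
most $\ell(t)/g_j+q_j$ bundles, where $q_j:=\lceil\mu h_j/g_j\rceil+W$.
Note that
\[q_jg_j\le\mu h_j+(W+1)g_j\le\frac{m_j}{4\phi k}.\]
Apply Lemma~\ref{lem:peel} with $q=q_j$ to the bundles of each flavor in
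each bin.
Afterwards, no flavor takes more room in any bin than it did originally.
At each instant, the removed bundles have total demand at most
\[\sum_{j:\,g_j\ge1}2kq_jg_ja_j\le\sum_j\frac{m_ja_j}{2\phi}\le b,\]
so they fit into one additional bin.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\eps'\le\eps/6$ with $1/\eps'\in\N$.
Run Lemma~\ref{lem:large} with~$\eps'$ and Lemma~\ref{lem:small} with
$k:=\lceil C/\eps'\rceil$, and return the better packing.
If $\OPT(I)\le k$, the second has at most $\OPT(I)+1$ bins.
Otherwise, the first has at most $(1+6\eps')\OPT(I)$ bins.
\end{proof}

\subsection{Arbitrary flavors with resource augmentation}

With slightly larger bins, demands can be rounded to few flavors.
The next theorem is a dynamic counterpart of the resource augmentation
result of Bansal, Eli\'a\v s, and Khan~\cite{BEK16} for vector bin packing.
The case of a constant number of bins was treated before~\cite{ARSW02,Hwa26};
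we include it to keep the proof self-contained.

\begin{theorem}\label{thm:aug}
Given $\eps>0$ and a $d$-dimensional DVBP instance~$I$, in
$f(d,\eps)\cdot\poly(|I|)$ time one can pack~$I$ into at most
$(1+\eps)\OPT(I)$ bins of capacity $(1+\eps)b$.
Here $\OPT(I)$ refers to capacity~$b$.
\end{theorem}

\begin{proof}
Scale all components of~$b$ to~$1$ and assume that $1/\eps\in\N$.
After rescaling~$\eps$, it suffices to obtain $(1+2\eps)\OPT(I)$ bins of
capacity $1+O(d\eps)$.

For a demand~$a$, let its \emph{size}~$\rho$ be $\|a\|_\infty$ rounded up
to an integer power of $1+\eps$.
Let its \emph{direction}~$u$ be $a/\|a\|_\infty$ with all entries rounded
up to multiples of~$\eps$.
There are at most $D:=(1/\eps+1)^d$ directions.
Replace $a$ by $\rho u\ge a$.
The norms of the original demands active in a feasible bin sum to at
most~$d$.
So an optimal packing remains feasible for capacity
$\kappa:=(1+\eps)(1+\eps d)$.

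For a parameter $g\in(0,1]$, call a request \emph{small} if
$\rho\le\eps^2g$, and \emph{large} otherwise.
A \emph{bundle} of direction~$u$ has demand~$gu$.
Suppose that small requests of direction~$u$ lie within the common lifetime
of $q$ bundles and have total size at most~$qg$ at every instant.
Distribute the requests of each size separately by
Proposition~\ref{prop:bal}.
The distinct small sizes sum to at most $\eps^2g(1+\eps)/\eps\le2\eps g$.
So each bundle receives total size at most $(1+2\eps)g$ at every instant.
Below, we pack large requests and bundles into bins of capacity
$\kappa+2\eps$.
Distributing the small requests then needs capacity
$(1+2\eps)(\kappa+2\eps)=1+O(d\eps)$.

\emph{Many bins.}
Take $g:=\eps/D$.
Form~$X$ from the large requests, with unit weights, and from one bundle of
weight $\rho/g$ for each small request of size~$\rho$.
Then $X$ is $B$-bounded, where $B$ and the number of flavors are bounded in
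terms of $d$ and~$\eps$.

We claim that $\LP(X)\le\OPT(I)$.
Let $Q$ be a common denominator of the weights.
For each bin of an optimal packing and each direction, take $Q\omega(x)$
copies of the bundle~$x$ of each of its small requests.
Split the copies into $Q$ classes by Proposition~\ref{prop:bal}, and
replace the small requests by a uniformly random class.
The expected multiplicity of~$x$ is $\omega(x)$.
In every outcome, the demand grows by at most~$g$ per direction, and hence
by at most~$\eps$ in total.
This proves the claim.
Theorem~\ref{thm:many} and Proposition~\ref{prop:bal} now give a packing
into $(1+\eps)\OPT(I)+C$ bins.
This suffices if $\OPT(I)\ge k:=\lceil C/\eps\rceil$.

\emph{Few bins.}
If $\OPT(I)<k$, then the active requests always have total size at most
$h:=2dk$.
Whenever this bound holds, we also run the following algorithm and return
the better packing.
Put $\mu:=\eps/(Dh)$, take~$W$ from Lemma~\ref{lem:few}, and let
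$g:=\eps/(DW)$.
For each direction~$u$, apply Lemma~\ref{lem:few} to its small requests,
weighted by their sizes, and replace them by the bundles
$\lceil S_u/g\rceil$.
The new instance has height at most $h/(\eps^2g)+D(2h/g+W)$.
By Lemma~\ref{lem:few}(i), it fits into $\OPT(I)$ bins of capacity
$\kappa+D(\mu h+Wg)=\kappa+2\eps$.
Proposition~\ref{prop:dp} finds a packing with at most that many bins.
\end{proof}

\section{Conclusion}

For every fixed number of flavors, DVBP can be approximated in polynomial
time within $(1+\eps)\OPT+1$ bins.
From four flavors on, unless $\mathrm P=\mathrm{NP}$, the additional bin
cannot be dropped and the error cannot be lowered to $\OPT^{1-\gamma}$.

The algorithm is far from practical.
Our bound on the reduced height is doubly exponential in a polynomial of
$\phi/\eps$, so the function~$f$ in Theorem~\ref{thm:main} is triply
exponential.
In particular, our results do not contradict the conjecture of van Bevern
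et al.~\cite{BMST22} on approximate kernels of polynomial size.
The largest loss occurs in Lemma~\ref{lem:stretch}.
We leave open whether it holds with $1/\eta$ polynomial in $B$, $w$,
and~$1/\eps$.

\end{document}
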